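\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Robust and Unique Pooling in Perception Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradwohl and Smorodinsky characterized when privacy concerns make pooling an
equilibrium. We ask when pooling is robust and when it is the only outcome. For
continuous utilities, and in the absence of ties, we characterize the pooling
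outcomes that survive small payoff changes and any small minority with arbitrary
preferences. We then consider additive, continuous privacy costs that satisfy a
strict group form of identification-aversion, with at least three types and
perceptions common to all types. A strict pooling equilibrium excludes all other
outcomes, in every game with a given cost, if and only if that cost is a proper
scoring rule up to a rescaling of each type's utility.
\end{abstract}

\section{Introduction}

A recorded choice is also a piece of evidence about the person who made it. Someone
who knows that her purchases are tracked may therefore give up the product she likes
in order to look like everybody else. \citet{GS}, henceforth GS, introduced
\emph{perception games} to study such behavior, and their main result says exactly
when pooling on a single action is an equilibrium. Two questions remain. Does pooling
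survive when a few people take no part in it? And when is pooling the only thing that
can happen? A small example shows why existence alone says little.

\begin{example}\label{ex:carol}
Carol has one of three equally likely medical conditions, and shops either at a general
store or at a specialist. The general store is worth $0$. The specialist is worth $1/2$
under the first two conditions and $-1$ under the third. If an observer assigns
probability $p$ to her true condition, she also loses $\max\{p-1/3,0\}$.
Where does Carol shop?
\end{example}

By the theorems of GS, pooling on the general store is an equilibrium. To sustain it,
each of the first two types must expect that a visit to the specialist would put
probability at least $5/6$ on her own condition. The model allows this, because types
may disagree about the meaning of an action that nobody takes. Now let an arbitrarily
small group of people visit the specialist regardless of privacy. The visit then has a
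single meaning, which gives one of the first two conditions probability at most $1/2$.
That type gets at least $1/3$ at the specialist, and so a third of the population moves.

In general, a decision maker (DM) cares about his action and about the belief that an
observer, Big Brother (BB), forms about his type. GS consider two kinds of concern. An
\emph{anonymity-seeking} DM likes the prior best, and an \emph{identification-averse}
DM likes least the belief that is certain of his true type. Both of their pooling
conditions are checked one type at a time. As the example suggests, stronger conclusions
require looking at the types jointly.

\paragraph{Our contribution}
Our starting point is a condition on groups of types. We call a DM
\emph{exposure-averse} if, whenever BB replaces the correct belief about a group by
another one, some member of the group is weakly better off. For groups of one type this
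is identification-aversion. For an exposure-averse DM, pooling can be sustained with
perceptions common to all types exactly when no group gains by deviating and being
recognized. Proposition~\ref{prop:blocking} proves this in a form that contains the
theorem of GS on identification-aversion as a special case.

Theorem~\ref{thm:robust} addresses the first question. It gives a necessary and
sufficient condition, in terms of a fixed point index, for pooling to survive small
payoff changes together with any small minority. It requires only continuous utilities
and the absence of ties, and so applies to both privacy notions of GS. For an
exposure-averse DM it reduces to the group condition above.

Our main result, Theorem~\ref{thm:unique}, addresses the second question. Suppose utility
is a material payoff minus a continuous, strictly exposure-averse privacy cost, there are
at least three types, and perceptions are common. We determine all the costs under which
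a strict pooling equilibrium is always the only outcome, whatever the actions, material
payoffs and prior. They are the proper scoring rules, up to a positive weight for each
type. Thus the DM must lose what BB would earn in a forecasting problem. These are also
the only such costs under which equilibrium payoffs are always unique. No smoothness or
convexity is assumed.

Finally, the two privacy notions, which lead to parallel theorems in GS, can make opposite
predictions when concerns are strong. We again take utility to be additive and perceptions
to be common. Under a large multiple of a continuous, strictly proper scoring rule, all
types pool on the action with the highest expected material payoff, provided it is unique
(Corollary~\ref{cor:strong}). Under sufficiently strong anonymity-seeking, with materially
distinct actions, pooling is robust on every materially undominated action. Yet an
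informative equilibrium also exists whenever the types have no common favorite action
(Theorem~\ref{thm:anon}).

\paragraph{Related literature}
The closest work is GS. Besides their pooling theorems, they show that a large majority
without privacy concerns can force a minority to separate. Theorem~\ref{thm:robust}
concerns the influence of a small minority on the majority.

Perception games are close relatives of signaling games. \citet{KLT} characterize the
equilibrium payoffs of a given signaling game geometrically, whereas we ask which
preferences yield uniqueness across games. Restrictions on off-path beliefs are studied by
\citet{CK} and \citet{BS}. Blocking by a group is in the tradition of \citet{GP} and
\citet{Farrell}, and is closest to the notions of \citet{MT} and \citet{KS} for informed
principals. These last two papers already show that unblocked outcomes are equilibrium
outcomes in their settings, and we claim no novelty for that idea.

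The link between robustness and the index goes back to \citet{ONeill}. \citet{GW} establish
it for uniform hyperstability in finite games, and \citet{PP} for hyperstability in generic
finite two-player trees. Theorem~\ref{thm:robust} is a counterpart of these results for
perception games, in which BB's response ranges over a continuum and utility need only be
continuous. The ideas of computing the index in the unreached part of the game, and of
destroying an outcome of index zero by a rare move of Nature, appear in \citet{PP}.

Scoring rules have been used to model privacy before. \citet{CSV} solve a two-type privacy
game with scoring-rule payments and find generic uniqueness, and \citet{BBRR} build privacy
guarantees on such rules. That a scoring rule yields uniqueness is the familiar
interchangeability of equilibria in zero-sum games. The substance of
Theorem~\ref{thm:unique} is the converse, which to our knowledge is new. Its proof has a
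step reminiscent of the theorem of \citet{Roberts} and of the combination axiom of
\citet{BGSS}, and ends with a local-to-global argument of the kind used by \citet{Carroll}.

\paragraph{Organization}
Section~\ref{sec:model} sets out the model. Section~\ref{sec:privacy} contains the results:
Section~\ref{sec:pooling} treats existence of pooling, Section~\ref{sec:robust} robustness,
Section~\ref{sec:unique} uniqueness, and Section~\ref{sec:strong} strong concerns.
Section~\ref{sec:conclusion} discusses their scope. The two longer proofs are in the Appendix.

\section{Perception Games}\label{sec:model}

Following GS, a perception game $(T,A,\beta,u)$ consists of
\begin{itemize}
\item a finite set $T$ of $n\ge2$ types, and a finite set $A$ of at least two actions;
\item a prior $\beta\in\Delta$, where $\Delta=\Delta(T)$; and
\item a utility $u(t,a,\mu)$ for type $t$ from action $a$ when BB believes $\mu\in\Delta$.
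\end{itemize}
Throughout, $\beta$ lies in the set $\Delta^\circ$ of beliefs with full support, and $u$ is
continuous in $\mu$. We write $\chi(t)$ for the point mass on $t$. The DM is
\emph{anonymity-seeking} if $\beta$ maximizes every $u(t,a,\cdot)$, and
\emph{identification-averse} if $\chi(t)$ minimizes every $u(t,a,\cdot)$.

\subsection{Equilibrium and common perceptions}

Each type $t$ has a mixed action $\sigma_t\in\Delta(A)$ and a perception
$\tau_t:A\to\Delta$.

\begin{definition}
The pair $(\sigma,\tau)$ is a \emph{perception equilibrium} if every $\tau_t(a)$ is the
Bayesian posterior whenever $a$ has positive probability, and every $\sigma_t$ is supported
on maximizers of $a\mapsto u(t,a,\tau_t(a))$. It is a \emph{common equilibrium} if, in
addition, $\tau_t$ does not depend on $t$.
\end{definition}

The first notion is that of GS, and the second is perfect Bayesian equilibrium with a single
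observer. They agree on equilibria that use every action. An equilibrium \emph{pools on $a$}
if all types play $a$ with probability one. It is \emph{informative} if some action of
positive probability leads to a posterior other than $\beta$.

GS prove that for an anonymity-seeking DM, pooling on $a$ is a perception equilibrium exactly
when no type has an action that beats $a$ under every pair of beliefs. For an
identification-averse DM their condition is that $u(t,a,\beta)\ge u(t,b,\chi(t))$ for all
$t$ and $b$.

\subsection{The fixed point index}

We use the following standard facts \citep[see][]{McLennan}. Let $X$ be a nonempty compact
convex subset of a Euclidean space, and let $F$ be an upper-hemicontinuous correspondence
from $X$ to itself with nonempty compact convex values. Every relatively open $W\subseteq X$
with no fixed point on its relative boundary has an integer index $\ind(F,W)$, and:
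\begin{itemize}
\item $\ind(F,X)=1$, and $\ind(F,W)=0$ if $W$ contains no fixed point.
\item The index of $W$ is the sum of the indices of any finitely many disjoint open subsets
that contain all its fixed points.
\item The index is constant along a homotopy of such correspondences that has no fixed point
on the boundary of $W$. It is multiplicative under Cartesian products.
\item If $F$ is a function and $W$ lies in the relative interior of $X$, the index is the
Brouwer degree of $x\mapsto x-F(x)$ on $W$.
\end{itemize}

\section{Pooling and Privacy}\label{sec:privacy}

Fix a candidate action $a$. For $b\ne a$, denote the gain of type $t$ from leaving the pool,
and the largest such gain, by
$$g^b_t(\mu)=u(t,b,\mu)-u(t,a,\beta),\qquad h_b(\mu)=\max_t g^b_t(\mu).$$
Pooling on $a$ is a common equilibrium exactly when each $h_b$ is nonpositive somewhere. We
call pooling on $a$ \emph{strict} if each $h_b$ is negative somewhere, so that some common
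perception makes $a$ the unique best reply of every type.

\subsection{Privacy and blocking}\label{sec:pooling}

We need two definitions. In both, a belief $\mu$ is read as the composition of a group.

\begin{definition}
A belief $\mu$ \emph{blocks} $a$ if for some $b\neq a$ we have $g^b_t(\mu)>0$ for all
$t\in\supp\mu$. The action $a$ is \emph{unblocked} if no belief blocks it. It is
\emph{strictly unblocked} if for every $b\ne a$ and every $\mu$ there is a $t\in\supp\mu$
with $g^b_t(\mu)<0$.
\end{definition}

\begin{definition}
The DM is \emph{exposure-averse on $C\subseteq T$} if for all $b\in A$, $\mu\in\Delta(C)$
and $\nu\in\Delta$ there is a $t\in\supp\mu$ with $u(t,b,\mu)\le u(t,b,\nu)$. He is
\emph{exposure-averse} if this holds for $C=T$, and \emph{strictly exposure-averse} if,
moreover, $t$ can be chosen to make the inequality strict whenever $\nu\ne\mu$.
\end{definition}

\begin{proposition}\label{prop:blocking}
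Fix a partition of $T$, and suppose the DM is exposure-averse on each cell. There is a
perception equilibrium that pools on $a$, and in which types in the same cell share a
perception, if and only if no belief supported within a cell blocks $a$.
\end{proposition}

With singleton cells, the hypothesis and the conclusion are those of the theorem of GS on
identification-aversion. With a single cell, the proposition describes common equilibria.

\begin{proof}
Suppose no such belief blocks $a$, and fix a cell $C$ and $b\neq a$. By Kakutani's theorem
some $\nu\in\Delta(C)$ is supported on $\arg\max_{t\in C}g^b_t(\nu)$. Since $\nu$ does not
block $a$, this maximum is nonpositive. So the perception $\nu$ keeps all of $C$ away from $b$.

Conversely, let $\mu\in\Delta(C)$ block $a$ through $b$, and let $\nu$ be the perception that
$C$ attaches to $b$. Some $t\in\supp\mu$ has $g^b_t(\nu)\ge g^b_t(\mu)>0$, and this type
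deviates.
\end{proof}

The same two arguments show that a strictly unblocked action gives strict pooling, and that
the converse holds for an exposure-averse DM.

\begin{example}
Let $u(t,b,\mu)=\psi_{tb}(\mu(t))$ with each $\psi_{tb}$ nonincreasing. The DM is
exposure-averse, since $\mu(t)\ge\nu(t)$ for some $t\in\supp\mu$. Let $x_{tb}$ be the least
$p\in[0,1]$ with $\psi_{tb}(p)\le u(t,a,\beta)$, or $\infty$ if there is none. The condition
of GS is $\max_t x_{tb}\le1$ for all $b\neq a$, while a common equilibrium requires
$\sum_t x_{tb}\le1$. In Example~\ref{ex:carol} the maximum is $5/6$ and the sum is $5/3$.
\end{example}

\subsection{Privacy and small minorities}\label{sec:robust}

We now add a minority whose preferences are unrestricted. As in Section~3.2 of GS, we separate
the trait that BB's belief concerns from a person's attitude to that belief.

An \emph{$\eps$-perturbation} of the game adds finitely many new types, of total probability
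at most $\eps$, and keeps the relative probabilities of the original types. Each new type
carries a trait in $T$, and the trait of an original type is that type itself. Every utility
depends on the action and, continuously, on BB's belief about the trait. The utilities of the
original types are uniformly within $\eps$ of $u$. Those of the new types are otherwise
arbitrary.

\begin{definition}
Pooling on $a$ is \emph{robust} if for every $\delta>0$ there is an $\eps>0$ such that every
$\eps$-perturbation has a perception equilibrium in which each original type plays $a$ with
probability at least $1-\delta$.
\end{definition}

For $b\ne a$, the groups made up of the types most tempted by $b$ are given by
$$F_b(\mu)=\Delta\big(\arg\max\nolimits_t g^b_t(\mu)\big).$$
A \emph{tie} is a fixed point $\mu$ of some $F_b$ with $h_b(\mu)=0$. The action $a$ is
\emph{regular} if there is no tie. If $u$ is Lipschitz in $\mu$, then for almost every
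$v\in\R^{T\times A}$ all actions are regular under the utility $u+v$. Indeed, a tie with
support $S$ places $(v(t,a)-v(t,b))_{t\in S}$ in a Lipschitz image of $\Delta(S)$, which is a
null subset of $\R^S$.

If $a$ is regular, compactness gives an $\eta_0>0$ such that no $F_b$ has a fixed point with
$|h_b|\le\eta_0$. For $0<\eta\le\eta_0$, each connected component of $\{h_b<\eta\}$ then has
an index, because $h_b=\eta$ on its boundary.

\begin{definition}
The action $b$ is \emph{essentially deterred} if, for some $\eta\in(0,\eta_0]$, some connected
component $W$ of $\{\mu\in\Delta:h_b(\mu)<\eta\}$ has $\ind(F_b,W)\ne0$.
\end{definition}

By additivity, the property passes from $\eta$ to every smaller positive number. It therefore
does not depend on $\eta_0$.

\begin{theorem}\label{thm:robust}
Pooling on a regular action $a$ is robust if and only if every $b\ne a$ is essentially
deterred. In that case the equilibria of the perturbed games can be taken to be common.
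\end{theorem}

The intuition is that the minority gives $b$ a meaning. If that meaning is attractive, the most
tempted members of the majority enter and change it. A nonzero index guarantees that a small
amount of entry can restore deterrence. When all indices vanish, there is a minority whose
behavior contradicts every deterring belief. The proof is in Appendix~\ref{app:robust}.

\begin{corollary}\label{cor:robust}
Pooling on a regular, unblocked action is robust. In particular, so is pooling on a strictly
unblocked action. If the DM is exposure-averse and $a$ is regular, then pooling on $a$ is robust
if and only if $a$ is unblocked.
\end{corollary}

\begin{proof}
If $a$ is regular and unblocked, every fixed point of $F_b$ has $h_b<0$. The indices of the
components of $\{h_b<\eta\}$ then sum to $1$, so one is nonzero. A strictly unblocked action is
regular and unblocked. Conversely, a component of nonzero index contains a fixed point, at which
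$h_b<0$. So robust pooling on a regular action is a common equilibrium, and
Proposition~\ref{prop:blocking} applies.
\end{proof}

The condition is also explicit when all types bear the same cost, $u(t,b,\mu)=v(t,b)-w(\mu)$,
as in the leading example of GS. Suppose that for each $b\neq a$ a single type $t_b$ maximizes
$v(t,b)-v(t,a)$. Then $F_b$ is constant, and pooling on a regular $a$ is robust exactly when
$u(t_b,b,\chi(t_b))<u(t_b,a,\beta)$ for all $b\ne a$.

\subsection{Privacy and uniqueness}\label{sec:unique}

From now on utility is additive:
$$u(t,a,\mu)=v(t,a)-w_t(\mu),$$
where the \emph{privacy cost} $w:\Delta\to\R^T$ is continuous. A \emph{game with cost $w$} is
obtained by choosing $A$, $v$ and $\beta\in\Delta^\circ$. Strict exposure-aversion is now a
property of $w$ alone:
\begin{equation}\label{eq:strict}
\text{if }\mu\neq\nu,\text{ then }w_t(\mu)>w_t(\nu)\text{ for some }t\in\supp\mu.
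\end{equation}

\begin{definition}
The cost $w$ is a \emph{weighted proper scoring rule} if there are weights $c_t>0$ such that,
writing $\ip{\mu}{x}=\sum_t c_t\,\mu(t)\,x_t$,
$$\ip{\mu}{w(\mu)}\ge\ip{\mu}{w(\nu)}\qquad\text{for all }\mu,\nu\in\Delta.$$
\end{definition}

That is, if BB announced a forecast and collected the DM's rescaled loss, an honest forecast
would be optimal. Every strictly proper rule satisfies~\eqref{eq:strict}. An example is the
quadratic rule $w_t(\mu)=2\mu(t)-\sum_s\mu(s)^2$.

\begin{theorem}\label{thm:unique}
Let $n\ge3$, and let $w$ be continuous and strictly exposure-averse. The following are
equivalent:
\begin{enumerate}
\item[(i)] In every game with cost $w$, if pooling on an action is strict then every common
equilibrium pools on that action.
\item[(ii)] In every game with cost $w$, each type has the same payoff in all common equilibria.
\item[(iii)] $w$ is a weighted proper scoring rule.
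\end{enumerate}
If they fail, some game with cost $w$ has both a strictly unblocked action and an informative
common equilibrium that never uses it.
\end{theorem}

The intuition for necessity is as follows. Moving BB's belief away from $\mu$ transfers privacy
among the types at certain exchange rates. An informative equilibrium splits the prior into
posteriors. If the rates at the prior are not an average of the rates at those posteriors, the
discrepancy can be used to build a second equilibrium. With three or more types, this averaging
requirement forces the rates to be proportional to $c_t\mu(t)$, which is the first-order
condition for properness. Appendix~\ref{app:unique} gives the argument. Here we prove the easier
direction, which also holds for $n=2$.

\begin{proof}[Proof that (iii) implies (i) and (ii)]
We first show that the rule is strictly proper. Suppose $\ip{\mu}{w(\nu)}=\ip{\mu}{w(\mu)}$, and
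let $\rho=(1-\alpha)\mu+\alpha\chi(t)$ with $0<\alpha<1$. Properness at $\rho$ and then at $\mu$
gives
$$0\le\ip{\rho}{w(\rho)-w(\nu)}\le\alpha c_t\big(w_t(\rho)-w_t(\nu)\big).$$
Letting $\alpha\to0$ yields $w_t(\mu)\ge w_t(\nu)$ for all $t$. Equality must then hold on
$\supp\mu$, and so $\nu=\mu$ by~\eqref{eq:strict}.

Take two common equilibria, with perceptions $(\mu_b)$ and $(\mu'_b)$ and payoff vectors $U$ and
$U'$. If type $t$ uses $b$ in the first, then
\begin{equation}\label{eq:compare}
U_t-U'_t\le w_t(\mu'_b)-w_t(\mu_b),
\end{equation}
with equality only if $b$ is a best reply for $t$ in the second. Hence, for every $b$ used in the
first equilibrium,
$$\ip{\mu_b}{U-U'}\le\ip{\mu_b}{w(\mu'_b)-w(\mu_b)}\le0.$$
The posteriors average to $\beta$, so $\ip{\beta}{U-U'}\le0$. The reverse inequality holds by
symmetry, and thus all these inequalities are equalities. Strict properness gives $\mu'_b=\mu_b$
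for every such $b$, and equality in~\eqref{eq:compare} gives $U=U'$. This is (ii). If the second
equilibrium makes $a$ the unique best reply of every type, equality in~\eqref{eq:compare} forces
$b=a$. This is (i).
\end{proof}

Even the simplest identification-averse cost fails the test.

\begin{example}
Let $w_t(\mu)=\mu(t)$, with three types, $\beta=(\frac14,\frac14,\frac12)$, and
$$v(\cdot,a)=(\tfrac14,\tfrac14,\tfrac12),\qquad v(\cdot,b_1)=(\tfrac58,-2,\tfrac14),\qquad
v(\cdot,b_2)=(-2,\tfrac58,\tfrac14).$$
Pooling on $a$ gives every type $0$, and is strict because $\frac58+\frac14<1$. In a second common
equilibrium type $1$ plays $b_1$, type $2$ plays $b_2$, and type $3$ mixes equally between the
two. The payoffs are $(\frac18,\frac18,-\frac14)$, and the belief $(\frac18,\frac18,\frac34)$
deters $a$.
\end{example}

\begin{remark}\normalfont
Three types are needed. For $n=2$ the cost $w_t(\mu)=\mu(t)$ satisfies \eqref{eq:strict} and (i),
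but not (iii). To check (i), let pooling on $a$ be strict. Take any common equilibrium, and let
$z_t$ be its payoff to $t$ minus the pooling payoff. Then $z_t\ge\beta(t)-\mu_a(t)$, so
$z_1+z_2\ge0$. Strictness gives $\sum_{t\in\supp\mu_b}z_t<0$ for every $b\ne a$ that is used.
Hence at most one type $t$ ever leaves $a$, and it has $z_t<0$. But then $\mu_a(t)<\beta(t)$,
which gives $z_t>0$.
\end{remark}

\begin{remark}\normalfont
The weak form of exposure-aversion is itself necessary for (i). Suppose $w_t(\nu)>w_t(\mu)$ for
all $t\in\supp\mu$. Take $\beta'\in\Delta^\circ$ and $\beta=(1-\alpha)\beta'+\alpha\mu$. Let
$v(t,a)=w_t(\beta')$, and let $v(t,b)$ equal $w_t(\mu)$ on $\supp\mu$ and be very negative
elsewhere. There is a common equilibrium with posteriors $\beta'$ after $a$ and $\mu$ after $b$.
For small $\alpha>0$, the belief $\nu$ after $b$ also makes pooling on $a$ strict.
\end{remark}

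\subsection{Strong privacy concerns}\label{sec:strong}

If $w$ satisfies~\eqref{eq:strict} and the cost is $\lambda w$ with $\lambda$ large, then every
action meets the condition of GS. With common perceptions and a scoring rule, a single action
remains.

\begin{corollary}\label{cor:strong}
Let $w$ be a strictly exposure-averse weighted proper scoring rule, and let $a$ be the unique
maximizer of $\sum_t c_t\beta(t)v(t,\cdot)$. For all large $\lambda$, in the game with cost
$\lambda w$, pooling on $a$ is robust and is the only common equilibrium outcome.
\end{corollary}

\begin{proof}
It suffices to show that $a$ is strictly unblocked for large $\lambda$. Otherwise there are
$b\ne a$, $\lambda_j\to\infty$ and $\mu_j\to\mu$ such that
$$v(t,b)-v(t,a)\ge\lambda_j\big(w_t(\mu_j)-w_t(\beta)\big)\quad\text{for all }t\in\supp\mu_j.$$
Then $w_t(\mu)\le w_t(\beta)$ on $\supp\mu$, so $\mu=\beta$ by~\eqref{eq:strict}. Properness gives
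$\ip{\mu_j}{v(\cdot,b)-v(\cdot,a)}\ge0$, and the limit contradicts the choice of $a$.
\end{proof}

Anonymity-seeking behaves differently. Call an action \emph{undominated} if its vector
$v(\cdot,a)$ is Pareto-maximal among those of all actions.

\begin{definition}
An anonymity-seeking DM has \emph{strong concerns} if for every $\mu\notin\Delta^\circ$ there is a
$t\in\supp\mu$ with $w_t(\mu)-w_t(\beta)>\max_{a,b}\,\big(v(t,b)-v(t,a)\big)$.
\end{definition}

By compactness, this holds for all large multiples of a cost for which $\beta$ is the unique
minimizer of each $w_t$.

\begin{theorem}\label{thm:anon}
Let the DM be anonymity-seeking with strong concerns, and suppose the vectors $v(\cdot,a)$ are
distinct. Then pooling on every undominated action is robust. If no action maximizes $v(t,\cdot)$
for all $t$, there is also an informative common equilibrium.
\end{theorem}

The idea is that each undominated action contributes $1$ to a count whose total is $1$. With two
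such actions, some further equilibrium must make up the difference.

\begin{proof}
Let $a$ be undominated and $b\ne a$. Some type has $v(t,a)>v(t,b)$, and by anonymity-seeking this
type has $g^b_t(\mu)<0$ for every $\mu$. It lies in the support of every $\mu\in\Delta^\circ$. For
other $\mu$, strong concerns provide a type in the support with $g^b_t(\mu)<0$. So $a$ is strictly
unblocked, and Corollary~\ref{cor:robust} applies.

If there is no common favorite, the set $A^*$ of undominated actions has at least two elements.
Restrict the game to $A^*$. On $X=\Delta(A^*)^T\times\Delta^{A^*}$, let $F(\sigma,\mu)$ consist of
the pairs $(\sigma',\mu')$ in which $\sigma'$ is a best reply to $\mu$, and $\mu'$ obeys Bayes' rule
for $\sigma$ after actions of positive probability. This correspondence is upper-hemicontinuous with
nonempty compact convex values, and its fixed points are the common equilibria.

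Fix $a\in A^*$. The functions $\mu\mapsto\min_{t\in\supp\mu}g^b_t(\mu)$ are negative and upper
semicontinuous, so they are all at most $-\xi$ for some $\xi>0$. Choose $\delta\in(0,1/2)$ such that
the posterior $\mu_a$ satisfies $u(t,a,\mu_a)>u(t,a,\beta)-\xi$ for all $t$ whenever all types play
$a$ with probability at least $1-\delta$. Any common equilibrium of this kind pools on $a$: if $b$
were used, one of its users would strictly prefer $a$. The same is true when a bonus $\alpha\ge0$ is
added to the utility of $a$. So for no $\alpha$ is there a fixed point on the boundary of
$$N_a=\{(\sigma,\mu):\sigma_t(a)>1-\delta\text{ for all }t\}.$$
For large $\alpha$ all fixed points lie in $N_a$. Homotopy invariance gives $\ind(F,N_a)=1$.

The sets $N_a$ are disjoint and $\ind(F,X)=1$, so some common equilibrium lies outside all of them.
It uses at least two actions. If it were not informative, every type would use both under the belief
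$\beta$, and their material payoff vectors would coincide. Hence it is informative. To extend it to
$A$, give each deleted action the belief attached to an action in $A^*$ that dominates it.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The results distinguish three levels of concern. Under identification-aversion, pooling is a
perception equilibrium exactly when no single type blocks it. Under exposure-aversion, pooling on a
regular action is robust exactly when no group blocks it. Under a strictly proper scoring rule,
pooling on a strictly unblocked action is moreover the only common equilibrium outcome.

Several cases are not covered. Theorem~\ref{thm:robust} does not decide robustness in the presence of
ties. Theorem~\ref{thm:unique} concerns all games with a given cost, and a particular game may have a
unique outcome under other costs as well. Continuity on the closed simplex excludes the logarithmic
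score. We have also not treated the two-player perception games of GS.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Define $R_b(\mu,\nu)=h_b(\mu)-\sum_t\nu(t)g^b_t(\mu)$. This function is continuous, nonnegative and
affine in $\nu$, and it vanishes exactly when $\nu\in F_b(\mu)$. By compactness there is a $\kappa>0$
such that, for all $b\ne a$,
\begin{equation}\label{eq:gap}
|h_b(\mu)|\le\eta_0\quad\Longrightarrow\quad R_b(\mu,\mu)\ge\kappa.
\end{equation}
We also use the following bound. If $x\in\R^T$, $k>0$ and $\nu(t)$ is proportional to $e^{kx_t}$, then
\begin{equation}\label{eq:logit}
\max_t x_t-\nu\cdot x\le(\log n)/k.
\end{equation}
It holds because $\log\sum_te^{kx_t}-k\,\nu\cdot x$ is the entropy of $\nu$. All beliefs below are
beliefs about the trait.

\paragraph{Sufficiency}
Fix $\delta\in(0,1)$. Choose $\eta\in(0,\eta_0]$ and, for each $b\ne a$, a component $W_b$ of
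$\{h_b<\eta\}$ with nonzero index. Let $\xi=\min\{\eta,\kappa/8\}$, and let $K\geq 1$ bound all the
$R_b$. Let $B\subseteq\Delta$ be a compact convex neighborhood of $\beta$ on which
$|u(t,a,\cdot)-u(t,a,\beta)|\le\xi/2$ for all $t$. Choose $m\in(0,1/2)$ so small that
\begin{itemize}
\item $|A|m\le\frac\delta2\min_t\beta(t)$, and
\item the posterior after $a$ lies in $B$ whenever the new types have mass at most $m$ and a mass of
at most $|A|m$ of original types avoids $a$.
\end{itemize}
Set $\eps=\min\{\xi/4,\,m,\,m\kappa/(8K)\}$, and take an $\eps$-perturbation with utilities $\tilde u$.

For $\mu=(\mu_b)_{b\in A}$ in $X=B\times\Delta^{A\setminus\{a\}}$, put
$$\tilde g^b_t(\mu)=\tilde u(t,b,\mu_b)-\tilde u(t,a,\mu_a),\qquad
\tilde h_b(\mu)=\max_t\tilde g^b_t(\mu).$$
Then $|\tilde g^b_t(\mu)-g^b_t(\mu_b)|\le\xi$. For $k\ge4(\log n)/\kappa$, define behavior at $\mu$ as
follows. A mass
$$y^b_t=\frac{m\,e^{k\tilde g^b_t(\mu)}}{1+\sum_{s\in T}e^{k\tilde g^b_s(\mu)}}$$
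of the original type $t$ plays $b\neq a$, and the rest of that type, a fraction of at least
$1-\delta$, plays $a$. A new type $i$ plays each $b\in A$ with probability proportional to
$e^{k\tilde u(i,b,\mu_b)}$. Every action has positive probability, so Bayes' rule defines a continuous
map $\Psi:X\to X$.

If $\tilde h_b(\mu)\ge0$ then $\sum_ty^b_t\ge m/2$, so new types make up a fraction of at most
$2\eps/m$ of those playing $b$. Using~\eqref{eq:logit},
\begin{equation}\label{eq:entry}
\tilde h_b(\mu)\ge0\quad\Longrightarrow\quad
R_b(\mu_b,\Psi_b(\mu))\le\frac{\log n}{k}+2\xi+\frac{2K\eps}{m}<\kappa.
\end{equation}

Let $O=B\times\prod_{b\ne a}W_b$. At a boundary point of $O$ in $X$, some $b$ has $h_b(\mu_b)=\eta$,
and hence $\tilde h_b(\mu)\ge0$. By \eqref{eq:gap} and \eqref{eq:entry}, $\mu_b$ is then not a convex
combination of $\Psi_b(\mu)$ and a point of $F_b(\mu_b)$. So the straight-line homotopy from $\Psi$ to
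$\{\beta\}\times\prod_bF_b$ has no fixed point on the boundary of $O$, and
$$\ind(\Psi,O)=\prod_{b\ne a}\ind(F_b,W_b)\ne0.$$
Let $\mu^k\in O$ be a fixed point of $\Psi$. If $\tilde h_b(\mu^k)\ge0$ then
$-\xi\le h_b(\mu^k_b)<\eta$, and \eqref{eq:gap} contradicts \eqref{eq:entry}. Hence
$\tilde h_b(\mu^k)<0$ for all $b\neq a$.

Let $k\to\infty$ along a subsequence on which beliefs and behavior converge. In the limit
$\tilde h_b\le0$, and $y^b_t=0$ whenever $\tilde g^b_t<0$, so the original types use only best replies.
The new types also put zero limiting probability on inferior actions. Bayes' rule passes to the limit
for every action of positive probability. The limit is the required common equilibrium.

\paragraph{Necessity}
We use Hopf's extension theorem in the following form. Let $O$ be a bounded, connected, open subset of
$\R^d$, and let $\psi:\overline O\to\R^d$ be continuous, with no zero on $\partial O$ and with degree
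zero. Then the restriction of $\psi$ to $\partial O$ has a continuous extension to $\overline O$ with
no zero. (Apply the extension theorem of \citealp[Chapter~5, Section~1]{Hirsch}, to a compact connected
smooth domain in $O$ whose interior contains the zeros. For $d=1$ the statement is elementary.)

Suppose $b$ is not essentially deterred.

\begin{claim}\label{cl:phi}
For every $\eta\in(0,\eta_0]$ there are a continuous $\varphi:\Delta\to\Delta$ and a $\zeta>0$ such
that, whenever $\nu\in\Delta$ is within $\zeta$ of $\varphi(\mu)$: (a) if $h_b(\mu)\le\eta$ then
$\nu\ne\mu$; and (b) if $h_b(\mu)=\eta$ then $R_b(\mu,\nu)<\kappa$.
\end{claim}

\begin{proof}
Let $f(\mu)(t)$ be proportional to $e^{kg^b_t(\mu)}$, where $(\log n)/k<\kappa$. Then
$R_b(\mu,f(\mu))<\kappa$ everywhere. By~\eqref{eq:gap}, the straight-line homotopy from $f$ to $F_b$ has
no fixed point in $\{h_b=\eta\}$. So $f$ has index zero on each component of $\{h_b<\eta\}$. The fixed
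points of $f$ in $\{h_b<\eta\}$ form a compact subset of $\Delta^\circ$, and thus meet only finitely many
components.

For each such component $W$, the set $O=W\cap\Delta^\circ$ is connected, since a path in $W$ can be moved
slightly toward the barycenter. By Hopf's theorem there is a continuous, nowhere zero $\psi$ on
$\overline O$, with values parallel to $\Delta$, that equals $\mu-f(\mu)$ on $\partial O$. On
$\overline O$ let $\varphi(\mu)$ be the point of $\Delta$ nearest to $\mu-\psi(\mu)$. This agrees with $f$
on $\partial O$. It has no fixed point in $O$, because points of $O$ are interior to $\Delta$. Put
$\varphi=f$ outside these finitely many sets. Then (a) and (b) hold for $\nu=\varphi(\mu)$, and
compactness provides $\zeta$.
\end{proof}

Let $\xi=\min\{\eta_0,\kappa/2\}$. Choose $\delta\in(0,1)$ so that, in the original game,
$|u(t,a,\mu_a)-u(t,a,\beta)|<\xi/2$ for all $t$ whenever all types play $a$ with probability at least
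$1-\delta$. Given $\eps>0$, let $\eta=\min\{\eps,\xi/2\}$, and take $\varphi$ and $\zeta$ from
Claim~\ref{cl:phi}.

Perturb the game by adding $\eta$ to each original type's utility from $a$. Also add equally likely new
types $(t,j)$, for $t\in T$ and $j=0,\dots,N$. Type $(t,j)$ has trait $t$. It gets $0$ from $a$,
$$N\varphi(\mu)(t)+1-j$$
from $b$ under the belief $\mu$, and $-1$ from any other action. The types $(t,0)$ always play $b$, so in
any perception equilibrium all types attach the same belief $\mu_b$ to $b$. The probabilities with which
the types $(t,0),\dots,(t,N)$ play $b$ sum to a number between $N\varphi(\mu_b)(t)$ and
$N\varphi(\mu_b)(t)+2$. Fix $N$ so large that the distribution of traits among new types playing $b$ is
therefore within $\zeta$ of $\varphi(\mu_b)$.

Suppose that, as the mass of the new types tends to zero, these games have perception equilibria in which
every original type plays $a$ with probability at least $1-\delta$. Pass to a subsequence along which all
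the quantities below converge.

In the limit the original types pool on $a$. To see this, suppose some $b'\ne a$ has positive limiting
probability, with limiting posterior $\mu$. Since every original type uses $a$,
$$g^{b'}_t(\mu)\le u(t,a,\mu_a)+\eta-u(t,a,\beta)\qquad\text{for all }t\in T,$$
with equality on $\supp\mu$. The right side lies in $(-\xi,\xi)$. Hence $|h_{b'}(\mu)|<\eta_0$ and
$R_{b'}(\mu,\mu)<2\xi\le\kappa$, contrary to~\eqref{eq:gap}.

Thus $\mu_a\to\beta$, and the limit $\mu$ of $\mu_b$ satisfies $h_b(\mu)\le\eta$. By Bayes' rule
$\mu=\theta\nu+(1-\theta)\rho$. Here $\theta$ is the limiting share of new types among those who play $b$,
and $\nu$ is within $\zeta$ of $\varphi(\mu)$. If $\theta<1$, then $\rho$ is the limiting composition of the
original types who play $b$, and is supported on types with $g^b_t(\mu)=\eta$.

If $\theta=1$ then $\mu=\nu$, contradicting (a). If $\theta<1$ then $h_b(\mu)=\eta$ and $R_b(\mu,\rho)=0$.
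By (b), $R_b(\mu,\mu)=\theta R_b(\mu,\nu)<\kappa$, contradicting~\eqref{eq:gap}. So some
$\eps$-perturbation has no equilibrium of the required kind. Since $\delta$ does not depend on $\eps$,
pooling on $a$ is not robust. \qed

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

It remains to show that if (iii) fails then so do (i) and (ii), in the manner stated. We first describe a
configuration that produces two equilibria, and then show that a cost with no such configuration satisfies
(iii).

For $x\in\R^T$ let
$$\Phi(x)=\min_{\nu\in\Delta}\max_{t\in T}\big(x_t-w_t(\nu)\big).$$
This function is continuous, and $\Phi(x+\alpha\one)=\Phi(x)+\alpha$, where $\one=(1,\dots,1)$.
By~\eqref{eq:strict}, $\Phi(w(\mu))=0$ for every $\mu$.

Say that $z\in\R^T$ \emph{fits at $\mu$} if there is a $\nu$ with $w_t(\mu)+z_t<w_t(\nu)$ for all
$t\in\supp\mu$. This is the case if $\Phi(w(\mu)+z)<0$, and also if $\mu=\chi(t)$ and $z_t<0$. A
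\emph{conflict} consists of a prior $\beta\in\Delta^\circ$, a finite convex combination
$\beta=\sum_iq_i\mu_i$ with all $q_i>0$, and a vector $z$ that fits at every $\mu_i$ and satisfies
$\Phi(w(\beta)-z)\le0$.

\begin{lemma}\label{lem:conflict}
If there is a conflict, then some game with cost $w$ has a strictly unblocked action $a$, and an informative
common equilibrium that never uses $a$ and whose payoffs differ from those of pooling on $a$.
\end{lemma}

\begin{proof}
Adding a small positive multiple of $\one$ to $z$ preserves the conflict, so assume $z\ne0$. If all $\mu_i$
equal $\beta$, replace them by two distinct nearby beliefs with midpoint $\beta$. By continuity $z$ fits at
both. Let $\nu_i$ witness that $z$ fits at $\mu_i$, and let $\nu_0$ satisfy $w(\beta)-z\le w(\nu_0)$.

The game has prior $\beta$, an action $a$, and an action $b_i$ for each $i$. Put $v(t,a)=w_t(\beta)$, and
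$v(t,b_i)=w_t(\mu_i)+z_t$ for $t\in\supp\mu_i$. For other $t$, make $v(t,b_i)$ so negative that $b_i$ pays
less than $\min\{0,z_t\}$ under every belief.

Pooling on $a$ pays $0$, and the belief $\nu_i$ makes $b_i$ strictly worse for every type. So pooling on $a$
is strict, and by exposure-aversion $a$ is strictly unblocked. Alternatively, let type $t$ play $b_i$ with
probability $q_i\mu_i(t)/\beta(t)$. The posterior after $b_i$ is $\mu_i$, and type $t$ gets $z_t$ from every
action he uses and less from the other $b_i$. Under the belief $\nu_0$, action $a$ pays at most $z_t$. This is
the second equilibrium.
\end{proof}

For the rest of the proof we assume that there is no conflict, and derive (iii).

The map $(\mu,\alpha)\mapsto w(\mu)+\alpha\one$ is injective, because $\Phi$ recovers $\alpha$ and $w$ is
injective by~\eqref{eq:strict}. By invariance of domain, it is a homeomorphism from $\Delta^\circ\times\R$ onto
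a connected open set $\Omega\subseteq\R^T$.

\begin{claim}\label{cl:convex}
$\Phi$ is convex on every ball contained in $\Omega$, and its subgradients there lie in $\Delta^\circ$.
\end{claim}

\begin{proof}
Suppose $\Phi(x+z)+\Phi(x-z)<2\Phi(x)$ for some $x\in\Omega$. After a translation along $\one$ we have
$x=w(\beta)$ with $\beta\in\Delta^\circ$. The vector $z'=z+\Phi(x-z)\one$ satisfies $\Phi(x-z')=0$ and
$\Phi(x+z')<0$. This is a conflict with the single belief $\mu_1=\beta$. Hence $\Phi$ is midpoint convex on
each ball, and by continuity it is convex there.

The coordinates of a subgradient sum to $1$, since $\Phi(x+\alpha\one)=\Phi(x)+\alpha$. If
$\Phi(w(\mu)+\alpha\chi(t))\le0$ with $\alpha>0$, then some $\nu$ has $w(\nu)\ge w(\mu)+\alpha\chi(t)$,
contrary to~\eqref{eq:strict}. So $\Phi$ is strictly increasing in each coordinate on $\Omega$. A subgradient
$\gamma$ at $x$ thus satisfies $\alpha\gamma_t\ge\Phi(x)-\Phi(x-\alpha\chi(t))>0$ for small $\alpha>0$.
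\end{proof}

For $\mu\in\Delta^\circ$, let $\Gamma(\mu)$ be the set of these local subgradients at $w(\mu)$. Call $\mu$
\emph{smooth} if $\Gamma(\mu)$ is a single point $\gamma(\mu)$, that is, if $\Phi$ is differentiable at
$w(\mu)$. At the vertices define $\gamma(\chi(t))=\chi(t)$.

\begin{claim}\label{cl:between}
If a smooth $\beta$ is a convex combination of beliefs $\mu_i$, each of which is smooth or a vertex, then
$\gamma(\beta)$ lies in the convex hull of the $\gamma(\mu_i)$.
\end{claim}

\begin{proof}
Otherwise, separation within the simplex gives a $z$ with $z\cdot\gamma(\beta)>0>z\cdot\gamma(\mu_i)$ for all
$i$. For small $\alpha>0$ we get $\Phi(w(\beta)-\alpha z)<0$, and $\Phi(w(\mu_i)+\alpha z)<0$ for every smooth
$\mu_i$. If $\mu_i=\chi(t)$ then $z_t<0$. So $\alpha z$ yields a conflict.
\end{proof}

\begin{claim}\label{cl:min}
Let $\mu,\mu'\in\Delta^\circ$, $\gamma\in\Gamma(\mu)$ and $\gamma'\in\Gamma(\mu')$. If $r$ is the unique
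minimizer of $\mu(t)/\mu'(t)$, then $r$ minimizes $\gamma_t/\gamma'_t$. The same holds for maximizers.
\end{claim}

\begin{proof}
First let $\mu$ and $\mu'$ be smooth. With $\theta=\mu(r)/\mu'(r)$,
$$\mu=\theta\mu'+\sum_{t\ne r}\big(\mu(t)-\theta\mu'(t)\big)\chi(t)$$
is a convex combination. By Claim~\ref{cl:between}, there is a $\theta'\geq0$ with
$\gamma_r=\theta'\gamma'_r$ and $\gamma_t\ge\theta'\gamma'_t$ for all $t$. Therefore
\begin{equation}\label{eq:bilinear}
\gamma_t\gamma'_r\ge\gamma_r\gamma'_t\qquad\text{for all }t.
\end{equation}
In general, a subgradient of a convex function at an interior point of its domain is a convex combination of
limits of gradients at points converging to it \citep[Theorem~25.6]{Rock}. By the homeomorphism above, these
are gradients at smooth beliefs converging to $\mu$, or to $\mu'$. Unique minimization by $r$ is an open
condition, and~\eqref{eq:bilinear} is closed and bilinear. So~\eqref{eq:bilinear} holds for all subgradients.
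Exchanging $\mu$ and $\mu'$ gives the statement for maximizers.
\end{proof}

\begin{claim}\label{cl:power}
Every $\mu\in\Delta^\circ$ is smooth, and there are $p\ge0$ and $c_t>0$ such that $\gamma_t(\mu)$ is
proportional to $c_t\mu(t)^p$.
\end{claim}

\begin{proof}
Call $(X,Y)\in\R^T\times\R^T$ a \emph{pair} if $(e^{Y_t})_t\in\Gamma(\mu)$, where $\mu(t)$ is proportional to
$e^{X_t}$. Every $X$ belongs to a pair. We claim that for any two pairs and any $r\ne s$,
\begin{equation}\label{eq:mono}
X_r-X_s>X'_r-X'_s\quad\Longrightarrow\quad Y_r-Y_s\ge Y'_r-Y'_s.
\end{equation}
Take a third pair in which $X''$ equals $(X+X')/2$ in coordinates $r$ and $s$ and is very negative elsewhere.
Then $r$ is the unique maximizer of $X''-X'$, and $s$ is the unique minimizer of $X-X''$. By
Claim~\ref{cl:min},
$$Y''_r-Y'_r\ge Y''_s-Y'_s\qquad\text{and}\qquad Y_r-Y''_r\ge Y_s-Y''_s.$$
Adding these gives~\eqref{eq:mono}.

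Let $f_{rs}(d)$ be the infimum of $Y_r-Y_s$ over pairs with $X_r-X_s>d$. By~\eqref{eq:mono} this function is
finite. It is nondecreasing and right-continuous, and every pair with $X_r-X_s=d$ satisfies
$$f_{rs}(d-)\le Y_r-Y_s\le f_{rs}(d).$$
For distinct $r,s,t$, it follows that
$$f_{rs}(d)+f_{st}(d')=f_{rt}(d+d')$$
whenever the three functions are continuous at these arguments. Each has only countably many discontinuities, so
right-continuity extends the identity to all $d$ and $d'$.

Setting $d'=0$ and then $d=0$ shows that the three functions differ by constants, and that $f_{rt}-f_{rt}(0)$ is
additive. A monotone additive function is linear. Since $n\ge3$, for a fixed $t$ all the functions $f_{rt}$ are
therefore affine, with a common slope $p\ge0$. So every pair has $Y_r-Y_t=p(X_r-X_t)+f_{rt}(0)$ for all $r\neq t$,
which proves the claim.
\end{proof}

\begin{claim}\label{cl:one}
$p=1$.
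\end{claim}

\begin{proof}
The uniform belief is the midpoint of the beliefs proportional to $(1,3,2,\dots,2)$ and $(3,1,2,\dots,2)$. Apply
Claim~\ref{cl:between} and cancel the weights $c_t$. The first three coordinates give
$$(2^p,2^p,2^p)=\theta\,(1,3^p,2^p)+\theta'\,(3^p,1,2^p)$$
for some $\theta,\theta'$. The third coordinate gives $\theta+\theta'=1$, and the first two then give
$2\cdot2^p=1+3^p$. The function $x^p$ is strictly concave for $0<p<1$ and strictly convex for $p>1$, so
$p\in\{0,1\}$.

Suppose $p=0$, and normalize $\sum_tc_t=1$. Then $\Phi$ has constant gradient $c$ on the connected set $\Omega$,
and so is affine there. This has two consequences. First, $c\cdot w$ is constant on $\Delta^\circ$, and by
continuity on $\Delta$. Second, for each $\beta\in\Delta^\circ$,
\begin{equation}\label{eq:flat}
\Phi(w(\beta)-z)=0\quad\text{for all sufficiently small $z$ with }c\cdot z=0.
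\end{equation}
Let $\Delta_r$ be the set of beliefs whose support is exactly $T\setminus\{r\}$.

We first show that $w_r$ is constant on $\Delta_r$. Fix $\mu\in\Delta_r$ and $\beta=(\mu+\chi(r))/2$. Suppose
there are beliefs $\nu$ arbitrarily close to $\mu$ with $w_r(\nu)<w_r(\mu)$. For such a $\nu$ and a small
$\alpha>0$, let
$$z=w(\nu)-w(\mu)+\alpha\big(\chi(r)-c_r\one\big).$$
Then $z$ is small, $c\cdot z=0$, $z_r<0$, and $z_t<w_t(\nu)-w_t(\mu)$ for $t\ne r$. So $z$ fits at $\mu$ and at
$\chi(r)$, and~\eqref{eq:flat} gives a conflict. Hence every point of $\Delta_r$ is a local minimum of $w_r$. The
sets $\{w_r\ge\theta\}$ are thus both open and closed in the connected set $\Delta_r$, and $w_r$ is constant there.

It follows that $w$ maps $\Delta_r$, continuously and injectively, into an affine space on which both $x_r$ and
$c\cdot x$ are fixed. Both sets have dimension $n-2$, so the image is open in that space by invariance of domain.
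Let $\mu\in\Delta_r$, and let $z$ be small with $c\cdot z=0$ and $z_r>0$. Define
$$z'_r=0,\qquad z'_t=z_t+\frac{c_rz_r}{1-c_r}\quad(t\ne r).$$
Then $c\cdot z'=0$, so $w(\mu)+z'=w(\nu)$ for some $\nu$. As $z_t<z'_t$ on $\supp\mu$, the vector $z$ fits at $\mu$.

Now take $\mu_1\in\Delta_1$ and $\mu_2\in\Delta_2$, and let $\beta\in\Delta^\circ$ be their midpoint. Since
$n\ge3$, there are arbitrarily small $z$ with $c\cdot z=0$, $z_1>0$ and $z_2>0$. Such a $z$ fits at both beliefs,
and~\eqref{eq:flat} gives a conflict. So $p\ne0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:unique}]
Define $\ip{\cdot}{\cdot}$ using the weights of Claim~\ref{cl:power}. If $w(\mu)$ and $w(\mu')$ lie in a common
open ball in $\Omega$, the subgradient inequality and Claim~\ref{cl:one} give $\ip{\mu}{w(\mu')-w(\mu)}\le0$,
because $\Phi$ vanishes at both points.

Take any $\mu,\nu\in\Delta^\circ$. Put $\mu_j=\mu+\frac jN(\nu-\mu)$ and $D_j=w(\mu_{j+1})-w(\mu_j)$. By
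compactness, for large $N$ any two consecutive points $w(\mu_j)$ and $w(\mu_{j+1})$ lie in a common open ball in
$\Omega$. Hence
$$\ip{\mu_j}{D_j}\le0\le\ip{\mu_{j+1}}{D_j}.$$
Subtracting gives $\ip{\nu-\mu}{D_j}\ge0$, and therefore
$$\ip{\mu}{D_j}=\ip{\mu_j}{D_j}-\tfrac jN\ip{\nu-\mu}{D_j}\le0.$$
Summing over $j=0,\dots,N-1$ yields $\ip{\mu}{w(\nu)}\le\ip{\mu}{w(\mu)}$. By continuity this holds on all of
$\Delta$, which is (iii).

Thus if (iii) fails there is a conflict. Lemma~\ref{lem:conflict} then shows that (i) and (ii) fail, and provides
the game in the last sentence of the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Banks and Sobel(1987)]{BS}
J.~Banks and J.~Sobel. Equilibrium selection in signaling games. \emph{Econometrica} 55, 1987.

\bibitem[Billot et~al.(2005)]{BGSS}
A.~Billot, I.~Gilboa, D.~Samet and D.~Schmeidler. Probabilities as similarity-weighted frequencies.
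\emph{Econometrica} 73, 2005.

\bibitem[Bon et~al.(2026)]{BBRR}
J.~J. Bon, J.~Bailie, J.~Rousseau and C.~P. Robert. Persuasive privacy. arXiv:2601.22945, 2026.

\bibitem[Carroll(2012)]{Carroll}
G.~Carroll. When are local incentive constraints sufficient? \emph{Econometrica} 80, 2012.

\bibitem[Chen et~al.(2014)]{CSV}
Y.~Chen, O.~Sheffet and S.~Vadhan. Privacy games. arXiv:1410.1920, 2014.

\bibitem[Cho and Kreps(1987)]{CK}
I.-K. Cho and D.~Kreps. Signaling games and stable equilibria. \emph{Quarterly Journal of Economics} 102, 1987.

\bibitem[Farrell(1993)]{Farrell}
J.~Farrell. Meaning and credibility in cheap-talk games. \emph{Games and Economic Behavior} 5, 1993.

\bibitem[Govindan and Wilson(2005)]{GW}
S.~Govindan and R.~Wilson. Essential equilibria. \emph{Proceedings of the National Academy of Sciences} 102, 2005.

\bibitem[Gradwohl and Smorodinsky(2017)]{GS}
R.~Gradwohl and R.~Smorodinsky. Perception games and privacy. \emph{Games and Economic Behavior} 104:293--308,
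2017. arXiv:1409.1487.

\bibitem[Grossman and Perry(1986)]{GP}
S.~Grossman and M.~Perry. Perfect sequential equilibrium. \emph{Journal of Economic Theory} 39, 1986.

\bibitem[Hirsch(1976)]{Hirsch}
M.~Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[Koessler et~al.(2025)]{KLT}
F.~Koessler, M.~Laclau and T.~Tomala. A belief-based approach to signaling. Working paper, 2025.

\bibitem[Koessler and Skreta(2023)]{KS}
F.~Koessler and V.~Skreta. Informed information design. \emph{Journal of Political Economy} 131:3186--3232, 2023.

\bibitem[McLennan(2018)]{McLennan}
A.~McLennan. \emph{Advanced Fixed Point Theory for Economics}. Springer, 2018.

\bibitem[Mylovanov and Tr\"oger(2012)]{MT}
T.~Mylovanov and T.~Tr\"oger. Informed-principal problems in environments with generalized private values.
\emph{Theoretical Economics} 7, 2012.

\bibitem[O'Neill(1953)]{ONeill}
B.~O'Neill. Essential sets and fixed points. \emph{American Journal of Mathematics} 75, 1953.

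\bibitem[Pahl and Pimienta(2025)]{PP}
L.~Pahl and C.~Pimienta. Robust equilibria in generic extensive-form games. arXiv:2412.18449, 2025.

\bibitem[Roberts(1979)]{Roberts}
K.~Roberts. The characterization of implementable choice rules. In J.-J. Laffont, editor,
\emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.

\bibitem[Rockafellar(1970)]{Rock}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
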